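# Limits of break-even values after many deaths in bandit processes with geometric responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Eick's bandit process with delayed geometric responses, for discount factors at most 1/2 and any prior under which either treatment may be the better one. As the number $f$ of deaths grows, the break-even number of successes equals its myopic value minus a constant, up to an error that vanishes uniformly in the horizon and in the number $r$ of living patients. The constant depends on the prior only through two support points. For horizons of at least two and all $r$ above an explicit threshold, it is strictly smaller than the constant for $r=0$. For these horizons and values of $r$, we find the exact scope of a theorem of Wang (2002), which states that the break-even value for $r=0$ is asymptotically break-even for every $r$. The error tends to zero if and only if the indifference point is in the support of the prior, and it is summable if and only if that point is an atom. It has exact order $1/f$ for beta priors and can decay arbitrarily slowly for smooth priors with full support.

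*MSC:* 62L05; 62L15; 62C10

*Keywords:* Bandit processes; Break-even value; Delayed response; Geometric survival time; Information bank

## 1. Introduction

Eick (1988) introduced a bandit model for clinical trials in which new patients must be treated while earlier ones are still alive. Its optimal strategies were studied further by Wang (2000, 2002). See Berry and Fristedt (1985) for bandits with immediate responses, and Hardwick et al. (2006) for computed designs in another model with delays.

One patient arrives in each period and receives either a known treatment $y$ or an unknown treatment $x$. Survival under $x$ is geometric with parameter $\theta$, and the treatments are equally good when $\theta$ equals an indifference point $\theta_0$. The data on $x$ consist of the number $s$ of periods survived, the number $f$ of deaths, and the number $r$ of living patients, who form the information bank. With horizon $n$, treatment $x$ is optimal when $s$ reaches a break-even value $s_n^*(r,f)$.

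These values are hard to compute, and Wang (2002) sought boundary conditions for them. His Theorem 3 states that, for every $r$, the advantage of $x$ over $y$ at $s=s_n^*(0,f)$ tends to zero as $f\to\infty$. This suggests that the bank can be ignored after many deaths. We determine how far that is true, assuming that the discount factor is at most 1/2 and that the prior has mass on both sides of $\theta_0$.

Theorem 1 locates $s_n^*(r,f)$ to within $o(1)$, uniformly in $n$ and $r$. It implies that $s_n^*(r,f)-s_n^*(0,f)$ converges. The limit is positive when $n\ge2$ and $r$ exceeds an explicit threshold, which for priors with full support is six times the known mean survival time. In the same range, Theorem 2 shows that the advantage in Wang's theorem tends to zero exactly when $\theta_0$ is in the support of the prior. It is summable over $f$ exactly when $\theta_0$ is an atom. Thus that theorem needs a further hypothesis, and in this range no atomless prior allows it to be improved to $O(f^{-1-\varepsilon})$.

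We know of no later work on this limit in Eick's model. For immediate responses, Gittins and Wang (1992) studied the part of an allocation index that is due to learning. The work closest to our method is on sequential testing. Ekström and Vaicenavicius (2015) showed that the long-run boundaries for testing the sign of a Brownian drift are governed by the support points nearest to zero. Ekström and Wang (2021) studied the concentration of posteriors along level curves in exponential families. Lemma 4 uses the same idea, but needs a relative error estimate, because the quantities that determine the break-even values usually tend to zero. Lemma 2 hides a simulated observation among real ones, a device known from the comparison of experiments (Helgeland, 1982; Axelrod et al., 2020).

Section 2 describes the model and the earlier results. The limits of the break-even values are derived in Section 3. Lower bounds and examples are given in Section 4.

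## 2. The model and earlier results

In each period, every living patient on $x$, including one just treated, survives with probability $\theta$ (a success) or dies (a failure). These outcomes are independent given $\theta$ and are seen before the next allocation. The survival time $X$ is the patient's number of successes, so $E(X\mid\theta)=\theta/(1-\theta)$. Treatment $y$ has known mean $k>0$. If the period of death is also counted, $k$ should be replaced by $k-1$ throughout. Put

$$\theta_0=\frac{k}{1+k},\qquad g(\theta)=\frac{\theta}{1-\theta}-k=\frac{(1+k)(\theta-\theta_0)}{1-\theta}.$$

Let $\mu$ be a prior on $(0,1)$. For real $s\ge0$ and integer $f\ge1$, the posterior $(s,f)\mu$ is proportional to $\theta^s(1-\theta)^f\mu(d\theta)$, and $g$ is integrable under it. For $1\le n\le\infty$, the discount sequence $D_n$ gives weight $\alpha^t$ to the patient treated at time $t$, $0\le t<n$. Write $A_n=\sum_{1\le t<n}\alpha^t$. Two conditions are assumed throughout.

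**Condition 1.** $0<\alpha\le1/2$.

**Condition 2.** $\mu((0,\theta_0))>0$ and $\mu((\theta_0,1))>0$.

Condition 1 is Eick's regularity condition for geometric discounting. If Condition 2 fails, one treatment is always optimal.

A strategy may use the whole history and independent randomization. For given $n$ and initial bank size $r$, let $\Pi^x$ and $\Pi^y$ be the sets of strategies that begin with $x$ and with $y$. Define

$$u_\pi(\theta)=\sum_{0\le t<n}\alpha^tP_\theta(\pi\text{ allocates }x\text{ at time }t).$$

The worth of $\pi$, its expected total discounted survival time, is

$$k(1+A_n)+\int g\,u_\pi\,d(s,f)\mu. \tag{1}$$

The advantage $\Delta((s,f)\mu,r,D_n)$ is the maximum of (1) over $\Pi^x$ minus its maximum over $\Pi^y$. The break-even value $s_n^*(r,f)$ is its zero as a function of $s$.

The probability of allocating $x$ at time $t$ is the mean of a $[0,1]$-valued function of at most $N=t(r+t)$ Bernoulli variables. Its first two derivatives in $\theta$ are therefore bounded by $N$ and $2N^2$. For fixed $r$, it follows that the series for $u_\pi$ is bounded and convergent in $C^2[0,1]$, uniformly in $\pi$ and $n$. Nonrandomized strategies form a compact set in the product topology, and randomized ones are mixtures of them. Hence all maxima over strategies below are attained by nonrandomized strategies.

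By Condition 1,

$$u_{\pi'}\le A_n\le1\le u_\pi\qquad(\pi\in\Pi^x,\ \pi'\in\Pi^y). \tag{2}$$

We use two particular members of $\Pi^x$. Ignoring the first patient and following a given $\pi'\in\Pi^y$ yields $u=1+u_{\pi'}$. Allocating $x$ at all later times if the first patient survives one period, and at none otherwise, yields $u=1+A_n\theta$.

Eick (1988) established monotonicity of $\Delta$ in $s$, $f$ and $k$, and Wang (2000) showed that $s_n^*(0,f)$ is nonincreasing in $n$. Wang (2002) works with finite $n$ and adds a Condition C. It requires the posterior means of $X$ and $\theta$ to vanish as $f\to\infty$ for fixed $s$, and the former to be continuous and strictly increasing in $s$ and nonincreasing in $f$. His conclusions are that $s_n^*(r,f)\to s_1^*(0,f)$ as $r\to\infty$, that $s_n^*(r,f)\to\infty$ as $f\to\infty$, and, in his Theorem 3, that

$$\Delta_f:=\Delta((s_n^*(0,f),f)\mu,r,D_n) \tag{3}$$

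tends to zero as $f\to\infty$. We do not assume Condition C, and our proofs use none of these results.

## 3. Limits of the break-even values

Let $K^-$ and $K^+$ be the supports of the restrictions of $\mu$ to $(0,\theta_0)$ and $(\theta_0,1)$. Set

$$a=\max K^-,\qquad b=\min K^+,$$

so that $0<a\le\theta_0\le b<1$. For a prior with full support, $a=b=\theta_0$. Write $h[a,b]=(h(b)-h(a))/(b-a)$, interpreted as $h'(a)$ when $a=b$. With $e_z(\theta)=(\theta/\theta_0)^z$, define the limiting advantage

$$\delta_n(z,r)=\max_{\pi\in\Pi^x}(e_zu_\pi)[a,b]-\max_{\pi\in\Pi^y}(e_zu_\pi)[a,b],\qquad z\in\mathbb R. \tag{4}$$

Let $\psi(c)=((b/a)^c-1)/(b-a)$, interpreted as $c/a$ when $a=b$. This function increases strictly from 0 to $\infty$ on $[0,\infty)$, and

$$(e_{-c}u)[a,b]=e_{-c}(b)\{u[a,b]-\psi(c)u(a)\}. \tag{5}$$

In particular, the sign of $\delta_n(z,r)$ depends on $\mu$ and $k$ only through $a$ and $b$. The following condition is used only where stated.

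**Condition 3.** $n\ge2$, and either $r>6b/(1-b)$, or $r\ge1$ and $b<1/3$.

When $b=\theta_0$, the first alternative reads $r>6k$.

**Lemma 1.** *The functions $z\mapsto\delta_n(z,r)$ and $s\mapsto\Delta((s,f)\mu,r,D_n)$ are continuous. Each has at most one zero, and is negative to the left and positive to the right of it.*

**Proof.** Let $\Lambda(h)=h[a,b]$ in the first case. In the second, let $\Lambda(h)=\int hg(1-\theta)^f\,d\mu$ and restrict $z$ to $[0,\infty)$. The continuous function

$$G(z)=\max_{\Pi^x}\Lambda(e_zu_\pi)-\max_{\Pi^y}\Lambda(e_zu_\pi)$$

is the function in question times a positive continuous factor. For $z<z'$, the difference $e_{z'}-e_z$ has the sign of $\theta-\theta_0$ and a positive derivative at $\theta_0$. Thus, in both cases,

$$\Lambda((e_{z'}-e_z)w)\ge0\quad\text{for }0\le w\in C^2[0,1], \tag{6}$$

with strict inequality if $w>0$ on $(0,1)$.

Let $\pi$ attain the first maximum at $z$, and let $\pi'$ attain the second at $z'$. By (2) and (6),

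$$G(z')-G(z)\ge\Lambda((e_{z'}-e_z)(u_\pi-u_{\pi'}))\ge0.$$

Suppose that $G(z)=G(z')=0$. Then $u_\pi=u_{\pi'}$ at some point of $(0,1)$. By (2), $A_n=1$ and $\pi$ never allocates $x$ after time 0, so $u_\pi\equiv1$. Since $G(z)=0$, this strategy maximizes $\Lambda(e_zu)$ over all strategies. Comparison with $u\equiv0$ and $u\equiv2$ gives $\Lambda(e_z)=0$. But then $u=1+\theta$ gives $\Lambda(e_zu)=\theta_0\Lambda(e_{z+1}-e_z)>0$, a contradiction. □

**Lemma 2.** *For every $\xi\in(0,1)$ and $\pi\in\Pi^x$ there is a $\pi'\in\Pi^y$ such that $w=u_\pi-u_{\pi'}$ satisfies, for all $\theta\in(0,1)$,*

$$|w(\theta)-1|\le|\theta-\xi|\sum_{1\le t<n}\alpha^t\min\left\{t,\left(\frac{\sum_{j=0}^{t-1}(\xi^2/\theta)^j}{4(r+1)\theta(1-\theta)}\right)^{1/2}\right\}. \tag{7}$$

*If $r\ge1$ and $\xi<\theta\le1/3$, then also*

$$|w(\theta)-1|\le A_n(1-\theta)(\theta-\xi). \tag{8}$$

**Proof.** After its first allocation, $\pi$ has $r+1$ living patients, whose remaining lifetimes are independent copies of $X$ given $\theta$. Let $\pi'$ allocate $y$ and simulate a fictitious patient with parameter $\xi$. It inserts this patient at a uniformly random position among the $r$ real ones and then follows $\pi$.

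Let $L_t$ be the likelihood ratio of $\xi$ to $\theta$ for the record $\min(X,t)$, and let $\bar L_t$ be its average over the $r+1$ records. The law of these records under $\pi'$ has density $\bar L_t$ with respect to their law under $\pi$. Given the records, both strategies allocate $x$ at time $t\ge1$ with the same probability. Hence

$$|w(\theta)-1|\le\sum_{1\le t<n}\alpha^tE_\theta(\bar L_t-1)^+.$$

By convexity, $E_\theta(\bar L_t-1)^+\le E_\theta(L_t-1)^+$. The latter is a total variation distance, and coupling $t$ Bernoulli variables bounds it by $t|\theta-\xi|$. Also,

$$E_\theta(\bar L_t-1)^+=\tfrac12E_\theta|\bar L_t-1|\le\tfrac12\{\operatorname{Var}_\theta(L_t)/(r+1)\}^{1/2}.$$

The martingale $L_t$ moves at step $j+1$ only if $X\ge j$. This event has probability $\theta^j$, and on it $L_j=(\xi/\theta)^j$. Therefore

$$\operatorname{Var}_\theta(L_t)=\frac{(\theta-\xi)^2}{\theta(1-\theta)}\sum_{j=0}^{t-1}(\xi^2/\theta)^j,$$

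which proves (7).

For (8), averaging over pairs gives $E_\theta(\bar L_t-1)^+\le E_\theta((L_t+L_t')/2-1)^+$, where $L_t'$ is an independent copy. Put $l=(1-\xi)/(1-\theta)$. Then $L_t=l$ if $X=0$, and $L_t\le l\xi/\theta$ otherwise. Moreover $l(1+\xi/\theta)\le2$, because

$$2\theta(1-\theta)-(1-\xi)(\theta+\xi)=(\theta-\xi)(1-2\theta-\xi)\ge0.$$

So the positive part vanishes unless both patients die at once. Its mean is $(1-\theta)^2(l-1)=(1-\theta)(\theta-\xi)$. □

**Lemma 3.** *The function $\delta_n(\cdot,r)$ has a unique zero $-c_n(r)\le0$, and*

$$\psi(c_n(0))\ge\frac{A_n}{1+A_na},\qquad\psi(c_n(r))\le\frac{A_n}{\sqrt{2(r+1)b(1-b)}}. \tag{9}$$

*Under Condition 3, $c_n(r)<c_n(0)$.*

**Proof.** The strategies with $u=1+u_{\pi'}$ show that $\delta_n(0,r)\ge0$.

Apply Lemma 2 with $\xi=a$, so that $w(a)=1$. Since $\sum_{1\le t<n}t\alpha^t\le A_n/(1-\alpha)\le2A_n$, the Cauchy–Schwarz inequality gives $\sum_{1\le t<n}\alpha^t\sqrt t\le\sqrt2A_n$. Take $\theta=b$ in (7), or let $\theta\downarrow a$ if $a=b$. This yields $w[a,b]\le B$, where $B$ is the upper bound in (9). By (5),

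$$\delta_n(-c,r)\le e_{-c}(b)\{B-\psi(c)\}.$$

With Lemma 1, this proves existence, uniqueness and the upper bound. If $r\ge1$ and $b<1/3$, the same argument with (8) gives $\psi(c_n(r))\le A_n(1-b)$.

Now let $r=0$ and $\psi(c)<A_n/(1+A_na)$. By (5), the strategy with $u=1+A_n\theta$ makes the first maximum in (4) positive at $z=-c$. With an empty bank, a nonrandomized strategy in $\Pi^y$ either never uses $x$ or first uses it at a fixed time $t\ge1$. Its function $u$ is thus $0$ or $\alpha^tu_\pi$ for some $\pi\in\Pi^x$. So the second maximum is at most $\alpha$ times the first, and $\delta_n(-c,0)>0$. This proves the lower bound.

Finally, assume Condition 3, so that $A_n>0$. If $b<1/3$, then $r\ge1$ and $(1-b)(1+A_na)<1$. If $b\ge1/3$, then

$$2(r+1)b(1-b)>2b(1+5b)\ge(1+b)^2\ge(1+A_na)^2.$$

In either case the upper bound for $\psi(c_n(r))$ is below the lower bound for $\psi(c_n(0))$. □

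We next examine the posterior at the myopic break-even value $\sigma_f=s_1^*(0,f)$. Write $E_f$ for expectation under $(\sigma_f,f)\mu$, so that $E_fg=0$. Put

$$v_f=E_f[(\theta-\theta_0)g]>0,\qquad\Lambda_f(h)=E_f[gh]/v_f.$$

Let $Q(\theta)=1/(\theta(1-\theta))$. For $C>0$, let $\mathcal H_C$ consist of the $h\in C^2(0,1)$ with $|h|+|h'|+|h''|\le CQ^C$. Finally, let

$$\lambda=\frac{\log((1-a)/(1-b))}{\log(b/a)}\quad\text{if }a<b,\qquad\lambda=k\quad\text{if }a=b.$$

**Lemma 4.** (i) *The value $\sigma_f$ exists for all large $f$, and $\sigma_f/f\to\lambda$.*

(ii) *Let $\mu_\infty$ be the point mass at $\theta_0$ if $\theta_0\in\operatorname{supp}\mu$, and otherwise the law on $\{a,b\}$ under which $g$ has mean zero. Then $E_fh\to\int h\,d\mu_\infty$ for every continuous $h$ with $|h|\le CQ^C$. In particular, $v_f$ converges, and its limit is zero if and only if $\theta_0\in\operatorname{supp}\mu$.*

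(iii) *For every $C>0$ and every interval $J=[a-\varepsilon,b+\varepsilon]\subset(0,1)$ with $\varepsilon>0$,*

$$E_f[\,|g|Q^C;\ \theta\notin J\,]=o(v_f), \tag{10}$$

$$\sup_{h\in\mathcal H_C}|\Lambda_f(h)-h[a,b]|\to0. \tag{11}$$

**Proof.** Put $\phi_t(\theta)=t\log\theta+\log(1-\theta)$. Suppose that $s_f/f\to t>0$, that $\mu(B)>0$, and that $0<w\le CQ^C$ on $B$. Then

$$\frac1f\log\int_Bw\,\theta^{s_f}(1-\theta)^f\,d\mu\ \longrightarrow\ \max\{\phi_t(\theta):\theta\in\operatorname{supp}(\mu|_B)\}. \tag{12}$$

Indeed, for each small $\varepsilon>0$ the integrand is eventually at most $Ce^{(1-\varepsilon)f\phi_t}$. The matching lower bound follows by integrating over a small neighborhood of a maximizer.

(i) The function $\phi_\lambda$ is strictly concave and $\phi_\lambda[a,b]=0$. So it increases strictly on $(0,a]$ and decreases strictly on $[b,1)$. For $t>\lambda$ we have $\max_{K^+}\phi_t>\max_{K^-}\phi_t$. When $a<b$, this is because $\phi_t(\theta)\le\phi_t(a)<\phi_t(b)$ for $\theta\le a$. When $a=b$, it is because $\phi_t$ increases strictly up to $t/(1+t)>\theta_0$, and $K^+$ has points above and arbitrarily near $\theta_0$. In the same way, the inequality is reversed for $0<t<\lambda$.

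By (12), $\int g\,\theta^{tf}(1-\theta)^f\,d\mu$ eventually has the sign of $t-\lambda$, for each positive $t\ne\lambda$. Lemma 1 with $n=1$ gives (i).

(ii) The set $S$ of maximizers of $\phi_\lambda$ on $\operatorname{supp}\mu$ is $\{\theta_0\}$ if $a<\theta_0<b$ and $\theta_0$ is an atom. Otherwise it is $\{a,b\}$. By (12), the contribution to $E_fQ^C$ from outside any neighborhood of $S$ tends to zero. Every weak limit point of the posteriors is therefore a law on $S$ under which $g$ has mean zero. The only such law is $\mu_\infty$, and (ii) follows.

(iii) Before normalization of the posterior, the integral defining $v_f$ has exponential rate $\phi_\lambda(a)=\phi_\lambda(b)$, by (12). The integral in (10) has rate at most $\max\{\phi_\lambda(a-\varepsilon),\phi_\lambda(b+\varepsilon)\}$, which is smaller. This proves (10).

Since $\Lambda_f(1)=0$ and $\Lambda_f(\theta)=1$, we have $\Lambda_f(h)-h[a,b]=\Lambda_f(R)$, where

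$$R(\theta)=h(\theta)-h(a)-h[a,b](\theta-a).$$

By (10), the contribution from outside $J$ is $o(1)$, uniformly on $\mathcal H_C$. The measure $|g|\,d\mu$ has no mass in $(a,b)$. On the rest of $J$, the error formula for linear interpolation gives

$$|R(\theta)|\le C'|\theta-a||\theta-b|\le C'\varepsilon\,(|\theta-\theta_0|+b-a),$$

with $C'$ independent of $h$ and of small $\varepsilon$. From $E_fg^+=E_fg^-$ we get $v_f\ge(b-a)E_f|g|/2$. Thus the contribution from $J$ is at most $3C'\varepsilon$ in absolute value. Letting $\varepsilon\to0$ proves (11). □

**Theorem 1.** *There is an $f_0$ such that $s_n^*(r,f)$ exists and is unique for all $f\ge f_0$, $r\ge0$ and $1\le n\le\infty$. Moreover,*

$$\lim_{f\to\infty}\ \sup_{n,r}\ |s_n^*(r,f)-\sigma_f+c_n(r)|=0.$$

**Proof.** Define $\delta_{n,f}(z,r)$ by (4), with $\Lambda_f(e_zu_\pi)$ in place of $(e_zu_\pi)[a,b]$. By (1),

$$\Delta((\sigma_f+z,f)\mu,r,D_n)=\frac{v_f}{E_fe_z}\,\delta_{n,f}(z,r). \tag{13}$$

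Fix $\varepsilon>0$. We show that for all large $f$, simultaneously for all $n$ and $r$, this function has a zero within $\varepsilon$ of $-c_n(r)$. Uniqueness follows from Lemma 1.

First fix $r$. For bounded $z$, the functions $e_zu_\pi$ lie in one class $\mathcal H_C$. By (11), $\delta_{n,f}(z,r)\to\delta_n(z,r)$ uniformly in $n$ and in bounded $z$. The uniform convergence of the series for $u_\pi$ shows that $\delta_n(\cdot,r)\to\delta_\infty(\cdot,r)$ locally uniformly as $n\to\infty$. By Lemma 1, $c_n(r)\to c_\infty(r)$, and hence

$$\inf_n\delta_n(-c_n(r)+\varepsilon,r)>0>\sup_n\delta_n(-c_n(r)-\varepsilon,r).$$

For large $f$ the same signs hold for $\delta_{n,f}$. This proves the assertion for any finite set of values of $r$.

For large $r$, let $\eta_r(\theta)$ be the sum in (7) with $\xi=\theta_0$ and $n=\infty$. Then $\eta_r\le2$, and $\eta_r\to0$ uniformly on compact subsets of $(0,1)$. Fix an interval $J$ as in Lemma 4. By Lemma 2, (10) and (11),

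$$\begin{aligned}\delta_{n,f}(-\varepsilon,r)&\le\Lambda_f(e_{-\varepsilon})+E_f[(\theta-\theta_0)g\,e_{-\varepsilon}\eta_r]/v_f\\&\le e_{-\varepsilon}[a,b]+\max_J(e_{-\varepsilon}\eta_r)+o(1),\end{aligned}$$

where the $o(1)$ term does not depend on $n$ or $r$. Since $e_{-\varepsilon}[a,b]<0$, this is negative once $r$ and $f$ both exceed fixed bounds. On the other hand, $\delta_{n,f}(0,r)\ge0$, by the strategies with $u=1+u_{\pi'}$. So there is a zero in $(-\varepsilon,0]$. By (9), $-c_n(r)$ also lies in this interval for all $n$ when $r$ is large. □

Combining Theorem 1 with Lemmas 3 and 4 gives the following.

**Corollary 1.** *As $f\to\infty$, $s_n^*(r,f)/f\to\lambda$ and*

$$s_n^*(r,f)-s_n^*(0,f)\to c_n(0)-c_n(r).$$

*The last limit is positive under Condition 3. If $a=b$, it is at least*

$$A_n\left(\frac{\theta_0}{1+A_n\theta_0}-\sqrt{\frac{k}{2(r+1)}}\right).$$

## 4. Lower bounds for the effect of the information bank

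The size of $\Delta_f$ in (3) is governed by $v_f$. We relate $v_f$ to the Bayes factor of $\mu$ against $\theta_0$ along the myopic boundary,

$$M_f=\int\left(\frac{\theta}{\theta_0}\right)^{\sigma_f}\left(\frac{1-\theta}{1-\theta_0}\right)^f\mu(d\theta).$$

**Lemma 5.** *For all large $f$,*

$$\mu(\{\theta_0\})\le M_f\le\theta_0^{-k-1}\int e^{-2f(\theta-\theta_0)^2}\mu(d\theta). \tag{14}$$

*There is a constant $\gamma>0$, equal to $1/(2\theta_0)$ when $a=b$, such that*

$$M_{f+1}/M_f=1-(\gamma+o(1))v_f. \tag{15}$$

**Proof.** The lower bound in (14) is immediate. For the upper bound, take $f$ so large that $\sigma_f\ge1+k$, and put $N=\sigma_f+f$. The function

$$H(t)=\int\left(\frac{\theta}{\theta_0}\right)^t\left(\frac{1-\theta}{1-\theta_0}\right)^{N-t}\mu(d\theta),\qquad0\le t\le N,$$

is convex. The equation $E_fg=0$ says that $H(\sigma_f+1)=H(\sigma_f)=M_f$. So $H\ge M_f$ outside $(\sigma_f,\sigma_f+1)$, and therefore

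$$M_f\le\max\{H(\theta_0N),H(\theta_0N+1)\}.$$

Put $\rho=(\theta/\theta_0)^{\theta_0}((1-\theta)/(1-\theta_0))^{1-\theta_0}$. Pinsker's inequality gives $\rho\le e^{-2(\theta-\theta_0)^2}$. The two integrands on the right are $\rho^N$ and $\rho^{N-1-k}(\theta/\theta_0)^{k+1}$. Both are at most $\theta_0^{-k-1}\rho^f$, which proves (14).

Next let $d_f=\sigma_{f+1}-\sigma_f$ and $\ell_z(\theta)=e_z(\theta)(1-\theta)/(1-\theta_0)$. By (6), the functions $z\mapsto\Lambda_f(\ell_z)$ and $z\mapsto\ell_z[a,b]$ are strictly increasing. Their zeros are $d_f$ and $\lambda$, so (11) gives $d_f\to\lambda$.

Since $\ell_z(\theta_0)=1$, the function $\chi_z=(\ell_z-1)/g$ extends smoothly across $\theta_0$. For bounded $z$ these functions lie in one class $\mathcal H_C$. Hence

$$M_{f+1}/M_f=E_f\ell_{d_f}=1+v_f\Lambda_f(\chi_{d_f})=1+v_f\{\chi_\lambda[a,b]+o(1)\}.$$

It remains to show that $\gamma=-\chi_\lambda[a,b]$ is positive. We have $\log\ell_\lambda=\phi_\lambda-\phi_\lambda(\theta_0)$, where $\phi_\lambda$ is strictly concave and $\phi_\lambda[a,b]=0$. There are four cases.

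- If $a<\theta_0<b$, then $\ell_\lambda(a)=\ell_\lambda(b)<1$, so $\chi_\lambda(a)>0>\chi_\lambda(b)$.
- If $a=\theta_0<b$, then $\ell_\lambda'(a)>0$ and $\ell_\lambda(b)=1$, so $\chi_\lambda(a)>0=\chi_\lambda(b)$.
- If $a<\theta_0=b$, then $\ell_\lambda(a)=1$ and $\ell_\lambda'(b)<0$, so $\chi_\lambda(a)=0>\chi_\lambda(b)$.
- If $a=b$, then $\chi_\lambda'(\theta_0)=\phi_k''(\theta_0)/(2g'(\theta_0))=-1/(2\theta_0)$. □

**Theorem 2.** *For fixed $n$ and $r$, the ratio $\Delta_f/v_f$ has a finite limit $\beta$ with the sign of $c_n(r)-c_n(0)$. In particular, $\Delta_f\to0$ whenever $\theta_0\in\operatorname{supp}\mu$. Suppose that $c_n(r)\ne c_n(0)$, as is the case under Condition 3.*

(i) *If $\theta_0\notin\operatorname{supp}\mu$, then $\Delta_f$ has a nonzero limit. The posteriors $(s_n^*(0,f),f)\mu$ and $(s_n^*(r,f),f)\mu$ converge weakly to different laws on $\{a,b\}$.*

(ii) *If $\theta_0\in\operatorname{supp}\mu$ and $\mu(\{\theta_0\})=0$, then, as $F\to\infty$,*

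$$\sum_{f_0\le f<F}|\Delta_f|\sim\frac{|\beta|}{\gamma}\log\frac1{M_F}\to\infty.$$

(iii) *If $\mu(\{\theta_0\})>0$, then $\sum_{f\ge f_0}|\Delta_f|<\infty$.*

**Proof.** By Theorem 1, $z_f=s_n^*(0,f)-\sigma_f\to-c_n(0)$. The convex functions $z\mapsto E_fe_z$ converge pointwise by Lemma 4(ii), and hence locally uniformly. Taking $z=z_f$ in (13) gives

$$\frac{\Delta_f}{v_f}\to\beta=\frac{\delta_n(-c_n(0),r)}{\int e_{-c_n(0)}\,d\mu_\infty}.$$

The sign of $\beta$ follows from Lemma 1.

In case (i), $v_f$ has a positive limit. Also, $(s_n^*(r,f),f)\mu$ converges to the law proportional to $\theta^{-c_n(r)}\mu_\infty(d\theta)$. Since $\mu_\infty$ charges two distinct points, different constants give different laws.

If $\theta_0\in\operatorname{supp}\mu$, then $v_f\to0$. When $\beta\ne0$, (15) gives

$$|\Delta_f|\sim\frac{|\beta|}{\gamma}(\log M_f-\log M_{f+1}).$$

By (14), $M_f\to0$ if $\theta_0$ is not an atom, while $M_f$ stays bounded away from zero if it is. Summation proves (ii) and (iii). □

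By (1) and (11), the entire gain over always using $y$ is $O(v_f)$ at the state in (3). Under Condition 3, the loss from allocating $x$ there is thus at least a fixed positive multiple of that gain for large $f$, even when $\Delta_f\to0$.

Smoothness and full support do not ensure any rate of convergence.

**Corollary 2.** *Let $n\ge2$ and $r>6k$, and let $\varepsilon_f>0$ tend to zero. There is a prior with a $C^\infty$ density, positive except at $\theta_0$, for which $\Delta_f\to0$ but $\limsup_f|\Delta_f|/\varepsilon_f=\infty$.*

**Proof.** Put $T_F=1+\sum_{f<F}\varepsilon_f=o(F)$, and choose $\tau_F\downarrow0$ with $F\tau_F^2/T_F\to\infty$. Let $p_j\ge0$ be a smooth function on $[0,1]$ that vanishes exactly where $|\theta-\theta_0|\le\tau_j$ and has $C^j$ norm at most $2^{-j}$. Give $\mu$ a density proportional to $\sum_jp_j$.

This prior has full support, so Condition 3 holds and Theorem 2(ii) applies. Since $\mu(|\theta-\theta_0|\le\tau_F)=O(2^{-F})$, (14) gives $M_F=O(2^{-F}+e^{-2F\tau_F^2})$. Hence $T_F^{-1}\sum_{f_0\le f<F}|\Delta_f|\to\infty$, which rules out $\Delta_f=O(\varepsilon_f)$. □

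**Example 1 (a nonzero limit).** Take $k=2$, $\alpha=1/2$, $n=2$ and $r=1$. Let $\mu$ be uniform on $(0,1/2)\cup(3/4,7/8)$. For fixed $s$, the posterior concentrates at 0 as $f\to\infty$. The posteriors increase in $s$ and decrease in $f$ in the likelihood ratio order. So Wang's Condition C holds, as do his conditions on the discounts and on nondegeneracy.

Here $\theta_0=2/3$, $a=1/2$, $b=3/4$, $g(a)=-1$ and $g(b)=1$. The posterior at $s_2^*(0,f)$ converges to a law on $\{a,b\}$. On priors carried by $[0,7/8]$, the advantage is weakly continuous. So the limit law is break-even for an empty bank, which gives it weights $11/21$ and $10/21$.

Under this law, $x$ is optimal at time 1 exactly when all of the one or two patients observed have survived. With $r=1$, the gains over always using $y$ from starting with $x$ and with $y$ are

$$\frac1{21}\left\{-1+\frac12\left(10\cdot\frac9{16}-11\cdot\frac14\right)\right\}=\frac1{48},\qquad\frac1{21}\cdot\frac12\left(10\cdot\frac34-11\cdot\frac12\right)=\frac1{21}.$$

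Therefore $\Delta_f\to-3/112$, contrary to Theorem 3 of Wang (2002). The proof there applies Condition C, which concerns fixed $s$, along the unbounded sequence $s_n^*(0,f)$.

**Example 2 (beta priors).** For the beta prior with parameters $(\nu_1,\nu_2)$, the identity $\theta g=g+k-(1+k)\theta$ and the usual beta moments give

$$\sigma_f=k(f+\nu_2-1)-\nu_1,\qquad v_f=\frac{\theta_0}{f+\nu_2-\theta_0}.$$

Thus

$$s_n^*(r,f)=k(f+\nu_2-1)-\nu_1-c_n(r)+o(1),$$

and under Condition 3, $f\Delta_f$ has a finite negative limit.

The effect is also present at integer states. Suppose that Condition 3 holds and $k$ is irrational, so that $kf$ is equidistributed modulo one. Then an integer $s$ lies strictly between $s_n^*(0,f)$ and $s_n^*(r,f)$ for a set of $f$ of density $\min\{1,c_n(0)-c_n(r)\}>0$. At such a state, $x$ is uniquely optimal with an empty bank and $y$ is uniquely optimal with a bank of size $r$.

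Our last result shows that, for $a=b$ and fixed $\alpha$, the threshold in Condition 3 has the right order in $k$ and the upper bound in (9) has the right order in $r$.

**Theorem 3.** *Let $\mu$ have full support.*

(i) *For every $r\ge1$ there is a $k$ with $\alpha k/4<r<k$ such that $c_2(r)=c_2(0)$.*

(ii) *For every $k$ and $n\ge2$, $\limsup_{r\to\infty}\sqrt r\,c_n(r)>0$.*

**Proof.** Here $a=b=\theta_0$ for every $k$. Let $S_t$ and $F_t$ count the new successes and failures seen by time $t$. Differentiating the likelihood gives

$$\theta_0(e_zu_\pi)'(\theta_0)=E_{\theta_0}\sum_{0\le t<n}\alpha^t(z+S_t-kF_t)\,1\{\pi\text{ allocates }x\text{ at time }t\}. \tag{16}$$

Let $Z_r$ be the sum of $r$ independent steps, equal to $1$ with probability $\theta_0$ and to $-k$ otherwise. Each step has mean 0 and variance $k$.

(i) By (16),

$$\theta_0\delta_2(z,r)=z+\alpha\{E(z+Z_{r+1})^+-E(z+Z_r)^+\}.$$

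For $r\le k$ and $-1<z\le0$, only outcomes with no deaths contribute to the positive parts. Solving for the zero gives

$$c_2(0)=\frac{\alpha\theta_0}{1+\alpha\theta_0},\qquad c_2(r)=\frac{\alpha\theta_0^r(k-r)}{1+k-\alpha\theta_0^r}\quad(1\le r\le k).$$

At $k=r$ we have $c_2(r)=0<c_2(0)$. At $k=4r/\alpha$, the inequality $\theta_0^r\ge1-r/k$ and the fact that $\theta_0\ge8/9$ give

$$c_2(r)\ge\alpha\theta_0(1-\alpha/4)^2>\alpha\theta_0(1-\alpha/2)>c_2(0).$$

Continuity in $k$ proves (i).

(ii) Let $W(r)$ be the maximum of (16) over $\Pi^y$ at $z=0$, with a bank of size $r$. At $z=0$, starting with $x$ earns nothing and adds one patient to the bank. Thus $\theta_0\delta_n(0,r)=W(r+1)-W(r)$. The expression (16) is affine in $z$ with slope in $[0,2]$, so $\theta_0\delta_n(0,r)\le2c_n(r)$. Allocating $x$ only at time 1, and only if $Z_R>0$, shows that $W(R)\ge\alpha EZ_R^+$. By the central limit theorem,

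$$2\sum_{r<R}c_n(r)\ge\alpha EZ_R^+-W(0)\sim\alpha\sqrt{kR/(2\pi)}.$$

This is impossible if $c_n(r)=o(r^{-1/2})$. □

By Theorems 1 and 3(ii), for priors with full support and $n\ge2$, Wang's limit $s_n^*(r,f)\to s_1^*(0,f)$ as $r\to\infty$ cannot hold at rate $o(r^{-1/2})$ uniformly in $f$.
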